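# Rank-Two Reverse Convex Programs Are NP-Hard on Cubes Whose Shadows Have Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we construct a combinatorial $n$-cube whose planar shadows all have at most $2n$ vertices, but on which a linear program with one multiplicative constraint has exactly $2^{n-1}$ optimal solutions. After any sufficiently small nondegenerate perturbation of this instance, the finite algorithm of Kuno and Yamamoto visits at least $2^{n-2}$ bases. On a family of cubes with the same shadow bound, solving the problem exactly is NP-hard. Yet every rank-two quasiconcave function can be minimized over these cubes with $O(n)$ linear programs and at most $2n$ evaluations. In fixed dimension $n\ge3$, polytopes with at most $N$ facets and at most $2N$ vertices in each shadow attain the largest possible order of the number of isolated optimal solutions of a nonzero objective. For odd $n$, they also attain the largest possible order of the number of bases visited.

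**Key words:** Global optimization, Reverse convex program, Shadow of a polytope, Deformed product, Parametric simplex algorithm, NP-hardness.

## 1. Introduction

In this paper, we study the worst-case complexity of the reverse convex program

$$\text{maximize}\{c^{\mathrm T}x \mid x\in X,\ g(d_1^{\mathrm T}x,d_2^{\mathrm T}x)\le 0\}, \tag{1.1}$$

where $X\subseteq\mathbb R^n$ is a polytope given by linear inequalities. The function $g$ is continuous, nondecreasing and strictly quasiconcave on an open convex set including

$$\Xi=\{(d_1^{\mathrm T}x,d_2^{\mathrm T}x)\mid x\in X\}.$$

The main example has a multiplicative constraint:

$$\text{maximize}\{c^{\mathrm T}x \mid x\in X,\ (d_1^{\mathrm T}x)(d_2^{\mathrm T}x)\le d_{00}\}, \tag{1.2}$$

where both factors are positive on $X$.

The polygon $\Xi$ is a *shadow* of $X$, i.e. an image of $X$ under a linear map to $\mathbb R^2$. Parametric simplex algorithms minimize $g$ over $\Xi$ by walking along its boundary [12, 23]. Pferschy and Tuy [22] solve (1.1) approximately by combining such minimizations with cuts on the objective value. Kuno and Yamamoto [13] solve it exactly in finitely many pivots. Two of their three procedures walk along shadows of $X$, and the third follows the curve $g=0$ through a linear program with two parameters.

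No polynomial bound can be expected for arbitrary $X$. Shadows can be exponentially large [1, 8, 9, 18], even for every choice of the second coordinate [4]. Following Pardalos and Vavasis [21], Matsui [15] proved that minimizing a product of two positive affine functions over a polytope is NP-hard. These results all locate the difficulty in a large shadow. On the other hand, familiar conditions that make shadows small, such as having few edge directions, bound the images of $X$ in every fixed dimension [17, 19]. This leaves a natural way to improve on the finiteness theorem of [13]: one might hope to solve (1.1) in time polynomial in the input size and the size of the largest shadow of $X$.

We show that this is impossible unless P = NP, and that it fails unconditionally for the algorithm of [13].

* There is a combinatorial $n$-cube whose shadows all have at most $2n$ vertices, while one three-dimensional image has $2^n$ vertices. Both numbers are extremal for cubes. An instance of (1.2) on this cube has exactly $2^{n-1}$ optimal solutions (Theorem 3.5).
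* On every sufficiently small nondegenerate perturbation of this instance, the algorithm of [13] visits at least $2^{n-2}$ bases. Any deterministic exact algorithm that knows $g$ only through local queries needs $2^{n-1}$ queries on this cube in the worst case (Theorems 4.1 and 4.3).
* Problem (1.2) is NP-hard on $n$-cubes whose shadows all have at most $2n$ vertices (Theorem 5.3).
* For fixed $n\ge3$ and $c\ne0$, the maximum number of isolated optimal solutions over polytopes with at most $N$ facets is $\Theta(N^{\lfloor (n-1)/2\rfloor})$. For odd $n$, the worst-case number of bases visited by the third procedure of [13] is $\Theta(N^{\lfloor n/2\rfloor})$. Both orders are attained with shadows of at most $2N$ vertices (Theorem 6.2).

These are worst-case results on exact solution, so they do not conflict with the good behavior on random instances reported in [13].

As regards the geometry, the closest result is due to Chazelle, Edelsbrunner and Guibas [5] (see also [10, 14]). They found three-dimensional polytopes with $V$ vertices whose shadows have $O(\log V/\log\log V)$ vertices. A three-dimensional polytope has $\Omega(V)$ facets, however, so enumerating its edges takes polynomial time. To our knowledge, no polytope with polynomially many facets was known to have only polynomial shadows and an exponential three-dimensional image.

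Our polytopes are deformed products in the sense of Amenta and Ziegler [1]. Building a conic by repeated reflection goes back to Ben-Tal and Nemirovski [3]. Bach, Disser, Huiberts and Mosis [2] gave deformed products whose vertices all project onto a parabola, and the polygons in section 6 are of the kind they use. The new ingredient here is a recurrence that makes the conic visible under a central projection while keeping every parallel projection small.

The rest of the paper is arranged as follows. Section 2 gives a criterion for small shadows. In section 3 we construct the cube, and in section 4 we derive lower bounds for algorithms. Section 5 proves NP-hardness, and section 6 treats fixed dimension.

## 2. Polytopes with small shadows

Shadows are small if every edge of $X$ extends to a ray in one of a few relaxations of $X$.

LEMMA 2.1. *Let $X=\{x\mid a_k^{\mathrm T}x\le b_k,\ k\in I\}$ be a polytope and let $I_1,\dots,I_K\subseteq I$, $K\ge1$. Suppose that for each edge $E$ of $X$ there are an index $s$ and a nonzero vector $v$ parallel to $E$ such that*

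*(i) $I_s$ contains every inequality that is tight on all of $E$;*

*(ii) $a_k^{\mathrm T}v\le0$ for all $k\in I_s$.*

*Then every shadow of $X$ has at most $2K$ vertices.*

*Proof.* Let $\pi:\mathbb R^n\to\mathbb R^2$ be linear. We may assume that $\pi(X)$ is two-dimensional. Define

$$C_s=\{u\mid a_k^{\mathrm T}u\le0,\ k\in I_s\},\qquad D_s=\{\theta\in\mathbb R^2\mid \theta^{\mathrm T}\pi(u)\le0\ \text{ for all } u\in C_s\}.$$

Let $\theta$ be the unit outer normal of an edge of $\pi(X)$. The face of $X$ maximizing $\theta^{\mathrm T}\pi(x)$ maps onto this edge, so it has an edge $E$ on which $\pi$ is not constant. Take $s$ and $v$ for $E$.

By linear programming duality, the form $\theta^{\mathrm T}\pi(\cdot)$ is a nonnegative combination of the forms $a_k^{\mathrm T}$ that are tight on $E$. Hence $\theta\in D_s$ by (i). We also have $v\in C_s$, $\pi(v)\neq0$ and $\theta^{\mathrm T}\pi(v)=0$, so $\theta$ is not an interior point of $D_s$. The boundary of a closed convex cone in the plane contains at most two unit vectors. Therefore $\pi(X)$ has at most $2K$ edges. □

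We apply this to systems whose variables are divided into blocks $u_1,u_2,\dots$ of length one or two:

$$A_ju_j\le b_j+L_j(u_1,\dots,u_{j-1}),\qquad j=1,2,\dots, \tag{2.1}$$

where each $L_j$ is linear. We call (2.1) a *deformed product* if the following holds for each $j$. Whenever $u_1,\dots,u_{j-1}$ satisfy their constraints, the set of feasible $u_j$ is a segment with one endpoint for each inequality of block $j$, or a polygon with one edge for each.

Since $A_j$ is fixed, the sets of inequalities of block $j$ that can be tight together do not depend on the earlier blocks. The solution set $X$ is therefore a simple polytope, combinatorially equivalent to the product of these segments and polygons, which we call its *factors*.

An edge $E$ of $X$ is specified by an edge $e$ of one factor, say the $i$th, and a vertex of each other factor. A direction $v=(v_1,v_2,\dots)$ of $E$ is obtained as follows. We put $v_j=0$ for $j<i$ and take $v_i\ne0$ parallel to $e$. For $j>i$, we solve for $v_j$ the equations of the chosen vertex with $b_j$ replaced by $0$. We call $E$ *extensible* if, for one of the two orientations of $v_i$,

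$$A_jv_j\le L_j(v_1,\dots,v_{j-1})\quad\text{for all } j>i. \tag{2.2}$$

LEMMA 2.2. *Suppose that all edges of a deformed product $X$ are extensible. If the factors have $K$ edges in total, a segment counting as one, then every shadow of $X$ has at most $2K$ vertices. This remains true after a sufficiently small change of the vectors $b_j$.*

*Proof.* For an edge $e$ of the $i$th factor, form an index set by deleting the inequalities of block $i$ that are not tight on $e$. Condition (i) of Lemma 2.1 is clear. Condition (ii) holds with equality in the blocks $j\le i$, and it is (2.2) in the others. A small change of the right-hand sides of a simple polytope alters neither the tight sets nor the edge directions. □

REMARK. A shadow with at most $2K$ vertices can be listed by solving $O(K)$ linear programs [6]. A quasiconcave function attains its minimum over the shadow at a vertex. Thus, for all $d_1,d_2$ and $g$, we can minimize $g(d_1^{\mathrm T}x,d_2^{\mathrm T}x)$ over $X$ with $O(K)$ linear programs and at most $2K$ evaluations of $g$. In particular, this decides whether (1.1) is feasible.

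## 3. A cube whose vertices lie on a quadratic cone

### 3.1. THE RECURRENCE

Fix integers $p,q\ge1$ and a number $\epsilon$ with

$$0<\epsilon\le\frac1{44pq},\qquad\text{and put}\quad \delta=11pq\epsilon\le\frac14 .$$

We take $q=1$ until section 6. Given $x_0$ and pairs $(x_j,y_j)$, $j=1,\dots,p$, we define *states* $s_j=(\alpha_j,\beta_j,\gamma_j)$ by $s_0=(x_0,x_0,x_0)$ and

$$\alpha_j=\alpha_{j-1}+2\epsilon x_j+\epsilon^2y_j,\qquad \beta_j=\alpha_{j-1},\qquad \gamma_j=\alpha_{j-1}+\epsilon x_j. \tag{3.1}$$

The states are linear in the variables. The quantities $\Delta_j=\alpha_j\beta_j-\gamma_j^2$ satisfy

$$\Delta_0=0,\qquad \Delta_j=\epsilon^2(\alpha_{j-1}y_j-x_j^2). \tag{3.2}$$

For $t>0$ let

$$S(t)=\{(\alpha,\beta,\gamma)\mid 3t/4\le\alpha\le5t/4,\ \ 0\le\beta\le5t/4,\ \ 0<\gamma\le5t/4\}.$$

LEMMA 3.1. *Let $0\le i\le l\le p$, $t=\alpha_i>0$ and $s_i\in S(t)$. Suppose for $j=i+1,\dots,l$ that $s_{j-1}\in S(t)$ implies*

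$$|x_j|\le5qt,\qquad |y_j|\le20q^2t. \tag{3.3}$$

*Then $\alpha_j,\beta_j,\gamma_j\in[(1-\delta)t,(1+\delta)t]$, and hence $s_j\in S(t)$, for $j=i+1,\dots,l$.*

*Proof.* Under (3.3) we have

$$|\alpha_j-\alpha_{j-1}|\le10q\epsilon t+20q^2\epsilon^2t\le11q\epsilon t,\qquad |\gamma_j-\alpha_{j-1}|\le5q\epsilon t,\qquad \beta_j=\alpha_{j-1}.$$

By induction on $j$, each component of $s_j$ differs from $t$ by at most $11(j-i)q\epsilon t\le\delta t$. □

### 3.2. THE CUBE

Put $y_j=\beta_{j-1}$ in (3.1), so that the states depend only on $x=(x_0,\dots,x_p)$. With $n=p+1$, we define

$$X=\{x\in\mathbb R^n\mid 1/2\le x_0\le2,\ \ |x_j|\le\gamma_{j-1},\ j=1,\dots,p\}. \tag{3.4}$$

LEMMA 3.2. *The polytope $X$ is a combinatorial $n$-cube, and each of its shadows has at most $2n$ vertices. On $X$ we have*

$$(1-\delta)x_0\le\alpha_j,\beta_j,\gamma_j\le(1+\delta)x_0,\qquad j=0,\dots,p. \tag{3.5}$$

*Proof.* If $s_{j-1}\in S(t)$ and $|x_j|\le|\gamma_{j-1}|$, then (3.3) holds. Lemma 3.1 with $i=0$ and $t=x_0$ shows that each interval for $x_j$ has positive length, and it yields (3.5). So $X$ is a deformed product of $n$ segments.

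Consider an edge belonging to the $i$th segment, and take its direction $v$ with $v_i=1$. We compute the states of $v$ by (3.1). The state $s_i(v)$ is $(1,1,1)$ if $i=0$, and $(2\epsilon,0,\epsilon)$ otherwise. In both cases it lies in $S(t)$ for $t=\alpha_i(v)$.

For $j>i$ we have $v_j=\pm\gamma_{j-1}(v)$. Lemma 3.1 gives $\gamma_{j-1}(v)>0$, so $|v_j|\le\gamma_{j-1}(v)$. This is (2.2), and Lemma 2.2 applies with $K=n$. □

From now on we write $\alpha,\beta,\gamma$ for $\alpha_p,\beta_p,\gamma_p$.

LEMMA 3.3. *The polytope $X$ satisfies the following with $M=2^{p}$.*

*(A) The forms $\alpha,\beta,\gamma$ are positive on $X$, and $\gamma^2\le\alpha\beta$. Equality holds exactly on $M$ disjoint edges $E_1,\dots,E_M$. On $E_k$ we have $(\alpha,\beta)=\gamma\cdot(r_k,1/r_k)$, where $0<r_1<\dots<r_M<3/2$.*

*(B) Each $E_k$ has one endpoint with $\gamma<1$ and one with $\alpha,\gamma\ge3/2$.*

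*(C) No two-dimensional face of $X$ includes more than two of the $E_k$.*

*Proof.* Since $y_j=\beta_{j-1}$, (3.2) reads $\Delta_j=\epsilon^2(\Delta_{j-1}+\gamma_{j-1}^2-x_j^2)$. Hence

$$\alpha\beta-\gamma^2=\epsilon^{2p+2}\sum_{j=1}^p\epsilon^{-2j}(\gamma_{j-1}^2-x_j^2). \tag{3.6}$$

This is nonnegative on $X$. It vanishes exactly when $x_j=\sigma_j\gamma_{j-1}$, $j=1,\dots,p$, for some $\sigma\in\{\pm1\}^p$. These equations define the $2^p$ edges belonging to the segment for $x_0$.

On such an edge every $\Delta_j$ is zero, so we can put $\rho_j=\alpha_j/\gamma_j=\gamma_j/\beta_j>0$. By (3.1),

$$\rho_0=1,\qquad \rho_j=1+\epsilon x_j/\alpha_{j-1}=1+\epsilon\sigma_j/\rho_{j-1}.$$

Thus $\rho_p$ is constant on the edge. The value of $\rho_j$ determines $\sigma_j$, which is the sign of $\rho_j-1$, and then determines $\rho_{j-1}$. Different edges therefore have different values of $\rho_p$. By (3.3) and (3.5),

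$$\rho_p\le1+\tfrac{20}{3}q\epsilon<\tfrac32 .$$

This proves (A). Condition (B) follows from (3.5) at $x_0=1/2$ and $x_0=2$. A two-dimensional face including some $E_k$ is a quadrilateral, and the $E_k$ are disjoint, so (C) holds. □

The instance of (1.2) we consider is

$$[\mathrm Q]\qquad \text{maximize}\{\gamma\mid x\in X,\ \alpha\beta\le1\}.$$

LEMMA 3.4. *Under (A) and (B), we have*

$$\alpha/r_k+r_k\beta\ge2\gamma\quad\text{on }X,\ \text{with equality exactly on }E_k. \tag{3.7}$$

*Problem [Q] has optimal value $1$ and exactly $M$ optimal solutions, one in the relative interior of each $E_k$.*

*Proof.* We have $\alpha/r_k+r_k\beta\ge2\sqrt{\alpha\beta}\ge2\gamma$. Equality requires $\alpha\beta=\gamma^2$ and $\alpha/\beta=r_k^2$, which by (A) characterizes $E_k$.

A feasible point of [Q] satisfies $\gamma^2\le\alpha\beta\le1$. So it has $\gamma=1$ only if it lies on some $E_k$. By (B), each $E_k$ has exactly one point with $\gamma=1$. This point is relatively interior, and it is feasible. □

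By (3.7), the image of each $E_k$ under $(\alpha,\beta,\gamma)$ is an edge of the image of $X$, and these edges are disjoint. We have thus proved the following.

THEOREM 3.5. *For each $n\ge3$, the polytope (3.4) is a combinatorial $n$-cube such that*

*(i) every shadow has at most $2n$ vertices;*

*(ii) its image under $(\alpha,\beta,\gamma)$ has $2^n$ vertices;*

*(iii) problem [Q] has exactly $2^{n-1}$ optimal solutions.*

REMARK. No combinatorial $n$-cube satisfies (i) with a smaller number. Take a generic map to $\mathbb R^2$ whose two coordinates are maximized at opposite vertices of the cube. The boundary of the shadow lifts to a cycle of edges through both vertices, and such a cycle has length at least $2n$.

REMARK. On the edges $E_k$ we have $\alpha_j=x_0\phi_j^2$, where $\phi_{-1}=\phi_0=1$ and $\phi_j=\phi_{j-1}\pm\epsilon\phi_{j-2}$. This is the random Fibonacci recurrence studied in [7].

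### 3.3. NUMERICAL EXAMPLE

For $n=3$ and $\epsilon=0.01$, problem [Q] is

$$\left|\begin{array}{ll}\text{maximize}&1.0001x_0+0.02x_1+0.01x_2\\ \text{subject to}&0.5\le x_0\le2,\quad |x_1|\le x_0,\quad |x_2|\le x_0+0.01x_1,\\ &(1.0002x_0+0.02x_1+0.02x_2)(1.0001x_0+0.02x_1)\le1.\end{array}\right.$$

Its four optimal solutions are

$$\frac{(1,-1,-0.99)}{0.9702},\qquad\frac{(1,1,-1.01)}{1.01},\qquad\frac{(1,1,1.01)}{1.0302},\qquad\frac{(1,-1,0.99)}{0.99}.$$

They correspond to $r_k=98/99,\ 100/101,\ 102/101$ and $100/99$, respectively.

## 4. Cost of the search for a globally optimal solution

In this section, $X$ is any simple polytope with linear forms $\alpha,\beta,\gamma$ satisfying (A)–(C) with $M\ge2$. We put $c^{\mathrm T}x=\gamma$, $d_1^{\mathrm T}x=\alpha$ and $d_2^{\mathrm T}x=\beta$. For the cube (3.4), $M=2^{n-1}$.

### 4.1. THE ALGORITHM OF KUNO AND YAMAMOTO

Let us recall what we need about algorithm GLOBAL of [13]. It is stated under a nondegeneracy assumption [13, Assumption 2.1], which holds for generic right-hand sides and generic $c,d_1,d_2$. It uses the linear programs

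$$[\mathrm P(\xi)]\quad \text{maximize}\{c^{\mathrm T}x\mid x\in X,\ d_1^{\mathrm T}x=\xi_1,\ d_2^{\mathrm T}x=\xi_2\},$$

$$[\mathrm C(\omega)]\quad \text{maximize}\{c^{\mathrm T}x\mid x\in X,\ d_1^{\mathrm T}x=\omega\}.$$

The set of $\xi$ for which a given basis of $[\mathrm P(\xi)]$ is optimal is called a *cell*. As $\xi$ ranges over a cell, the optimal solutions form a two-dimensional face of $X$ [13, Lemma 3.1]. A point $\xi\in\Xi$ with $g(\xi)=0$ is called *active*. The algorithm sweeps the $\xi_1$-axis with three procedures.

* START1 is called at most once, at the beginning. It solves $[\mathrm C(\omega)]$ for increasing $\omega$. The optimal solutions at the breakpoints it passes, and at the point where it stops, are feasible to (1.1) [13, section 4.1]. Between these points the optimal value of $[\mathrm C(\omega)]$ is linear, so it never exceeds that of (1.1).
* START2 follows the lower boundary of $\Xi$ and skips only intervals containing no active point [13, section 4.2].
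* LOCAL follows the curve $g=0$ from cell to cell by dual pivots. The cells it visits cover the part of the curve it traverses, and it ends the sweep only when no active point remains [13, Lemma 3.2 and its proof, Lemma 3.3].

Consequently,

$$\begin{array}{l}\text{an active point }\xi\text{ lies in a cell visited by LOCAL whenever}\\ \text{the optimal value of }[\mathrm C(\xi_1)]\text{ exceeds that of (1.1).}\end{array} \tag{4.1}$$

THEOREM 4.1. *Perturb the right-hand sides of $X$ and the vectors $c,d_1,d_2$ in [Q] so that the nondegeneracy assumption of [13] holds. If the perturbation is sufficiently small, LOCAL visits at least $(M-1)/2$ distinct cells during algorithm GLOBAL. For the cube (3.4), it thus visits at least $2^{n-2}$ distinct bases, although every shadow of the perturbed cube has at most $2n$ vertices.*

*Proof.* Since $X$ is simple, its face structure persists, and we keep the names $E_k$. Below, $o(1)$ denotes a quantity tending to zero with the perturbation. By Lemma 3.4 and compactness, the perturbed problem has optimal value at most $1+o(1)$.

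By (A) and (B), the product of the two factors crosses the value $1$ on $E_k$. It does so at a relative interior point $x^k$, whose image $\xi^k=(r_k,1/r_k)+o(1)$ is active.

We claim that $x^k$ is the unique optimal solution to $[\mathrm P(\xi^k)]$. Since $d_1^{\mathrm T}x$ is not constant on $E_k$, we can choose $\mu=1/(2r_k)+o(1)$ such that

$$c^{\mathrm T}x-\mu\, d_1^{\mathrm T}x-(r_k/2)\,d_2^{\mathrm T}x$$

is constant on $E_k$. By (3.7) and continuity, this function is smaller at all vertices outside $E_k$, so it is maximized exactly on $E_k$. Any feasible solution to $[\mathrm P(\xi^k)]$ that is at least as good as $x^k$ therefore lies on $E_k$. It has the same value of $d_1^{\mathrm T}x$, so it equals $x^k$.

Now let $k\ge2$. Before the perturbation, $\alpha$ runs along $E_1$ from a value below $r_1$ to a value of at least $3/2$. Hence $E_1$ has a relative interior point with $\alpha=r_k$, and at this point $\gamma=r_k/r_1>1$. After the perturbation, the optimal value of $[\mathrm C(\xi^k_1)]$ is therefore at least $r_k/r_1-o(1)$.

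By (4.1), $\xi^k$ lies in a visited cell. The corresponding face contains $x^k$, and hence includes $E_k$. By (C), at least $(M-1)/2$ faces are needed to include $E_2,\dots,E_M$. The statement on shadows follows from Lemma 2.2 and the proof of Lemma 3.2. □

On the perturbed cube, START1 and START2 each pass at most $2n$ breakpoints in total, because they walk along shadows. The exponential work is done by LOCAL alone.

### 4.2. CUTTING PLANES AND FUNCTION EVALUATIONS

The method of Pferschy and Tuy [22] tests an incumbent by adding a cut on the objective value and minimizing the constraint function. One such cut can destroy the small shadows.

THEOREM 4.2. *For $1\le\tau\le3/2$, the image of $\{x\in X\mid\gamma\ge\tau\}$ under $(\alpha,\beta)$ has at least $M$ vertices, each of which is the unique minimizer of a positive combination of the two coordinates.*

*Proof.* On this set, (3.7) gives $\alpha/r_k+r_k\beta\ge2\tau$. Equality holds only at the point of $E_k$ with $\gamma=\tau$, which exists by (B). Its image is $\tau(r_k,1/r_k)$. □

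Thus, on the cube, testing an optimal incumbent with a tolerance of at most $1/2$ by a full parametric sweep passes through at least $2^{n-1}$ vertices.

The next bound does not depend on the method. A *local query* at $\xi$ returns $g(\xi)$ and any further information determined by $g$ on arbitrarily small neighborhoods of $\xi$, such as derivatives.

THEOREM 4.3. *Suppose that a deterministic algorithm knows $X,c,d_1,d_2$, accesses $g$ only through local queries, and returns an optimal solution to (1.1), when one exists, for every concave nondecreasing $g$ on the open positive quadrant. Then it makes at least $M$ queries for $g_0(\xi)=\sqrt{\xi_1\xi_2}-1$.*

*Proof.* For $0<\eta<1/3$, let

$$h_k(\xi)=(1-\eta)(\xi_1/r_k+r_k\xi_2)/2-1,\qquad g_k=\min\{g_0,h_k\}.$$

Each $g_k$ is concave and nondecreasing. It agrees with $g_0$ outside the relatively closed cone $W_k=\{\xi>0\mid h_k(\xi)\le g_0(\xi)\}$. With $s=\sqrt{\xi_1/\xi_2}/r_k$, this cone is given by $(1-\eta)(s+1/s)\le2$. Hence $W_1,\dots,W_M$ are disjoint for small $\eta$.

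If fewer than $M$ queries are made for $g_0$, some $W_k$ contains none of them. The algorithm then returns the same point for $g_k$ as for $g_0$, and this point has $\gamma=1$. But the point of $E_k$ with $\gamma=1/(1-\eta)>1$ is feasible for $g_k$, a contradiction. □

On the cube, therefore, $2n$ evaluations of $g$ always decide feasibility, while optimization can require $2^{n-1}$.

## 5. NP-hardness

We now shift the intervals in (3.4) slightly, so that the $2^p$ edges are no longer tied and their objective values encode the cuts of a graph.

Let $G$ be a loopless multigraph with nodes $1,\dots,p$ and $m\ge1$ links, and let $\kappa$ be the size of its maximum cut. Orient the links arbitrarily. Let $B\in\{0,\pm1\}^{m\times p}$ be the incidence matrix, with one $+1$ and one $-1$ in each row. We use the standard identity

$$\max_{z\in[-1,1]^m}\|B^{\mathrm T}z\|_1=\max_{\sigma\in\{\pm1\}^p}\|B\sigma\|_1=2\kappa. \tag{5.1}$$

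Put $\epsilon=1/(88pm)$, so that $\delta=1/(8m)$. Define the states from $x_0,\dots,x_p$ as in section 3.2. Introduce variables $z\in\mathbb R^m$ and write $u=B^{\mathrm T}z$. Let $X_G\subseteq\mathbb R^n$, $n=m+p+1$, be given by

$$\left|\begin{array}{ll}|z_e|\le1,&e=1,\dots,m,\\[2pt] \dfrac12\le x_0-\dfrac1{4m}\displaystyle\sum_{e=1}^m z_e\le2,\\[6pt] |x_j-\epsilon^{2j}u_j|\le\gamma_{j-1},&j=1,\dots,p.\end{array}\right. \tag{5.2}$$

LEMMA 5.1. *The polytope $X_G$ is a combinatorial $n$-cube on which (3.5) holds. Each of its shadows has at most $2n$ vertices.*

*Proof.* Order the variables as $z_1,\dots,z_m,x_0,\dots,x_p$. The first two lines of (5.2) give $x_0\ge1/4$ and $|\epsilon^{2j}u_j|\le\epsilon^2m\le x_0$. So $s_{j-1}\in S(x_0)$ implies $|x_j|\le9x_0/4$, and (3.3) holds with $t=x_0$. Lemma 3.1 shows that $X_G$ is a deformed product of $n$ segments satisfying (3.5).

An edge belonging to the segment for some $x_i$ has a direction with $z=0$. It is extensible by the proof of Lemma 3.2.

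An edge belonging to the segment for $z_e$ has a direction with $z_e=1$, all other components of $z$ equal to zero, and

$$x_0=t:=\frac1{4m},\qquad x_j=\epsilon^{2j}B_{ej}\pm\gamma_{j-1}.$$

In the remaining $z$-blocks and in the block of $x_0$, (2.2) holds with equality. If $s_{j-1}\in S(t)$, then $|x_j|\le\epsilon^2+5t/4\le5t$, so (3.3) holds. By Lemma 3.1, every $\gamma_{j-1}$ of this direction is positive, which gives (2.2) in the other blocks. Lemma 2.2 now applies with $K=n$. □

For an integer $h$ with $1\le h\le m$, consider

$$[\mathrm Q(G,h)]\qquad\text{maximize}\{\gamma\mid (z,x)\in X_G,\ \ \alpha\beta\le1-(4h-2)\epsilon^{2p+2}\}.$$

By (3.5), both factors are positive on $X_G$, so this is an instance of (1.2).

LEMMA 5.2. *Problem $[\mathrm Q(G,h)]$ has a feasible solution with $\gamma\ge1$ if and only if $\kappa\ge h$.*

*Proof.* Let $w_j=x_j-\epsilon^{2j}u_j$, so that $|w_j|\le\gamma_{j-1}$ on $X_G$. Identity (3.6) holds for all $x$, and it gives

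$$R:=\frac{\gamma^2-\alpha\beta}{\epsilon^{2p+2}}=\sum_{j=1}^p\left(\epsilon^{-2j}(w_j^2-\gamma_{j-1}^2)+2w_ju_j+\epsilon^{2j}u_j^2\right). \tag{5.3}$$

Suppose $\kappa\ge h$. By (5.1), we can fix $z\in[-1,1]^m$ with $\|u\|_1=2\kappa$. Choose signs $\sigma_j$ with $\sigma_ju_j=|u_j|$, and consider the segment of $X_G$ on which $w_j=\sigma_j\gamma_{j-1}$ for all $j$. Its endpoints have $x_0\le3/4$ and $x_0\ge7/4$. By (3.5), they have $\gamma<1$ and $\gamma>1$, respectively.

Take the point of this segment with $\gamma=1$. There $\gamma_{j-1}\ge(1-\delta)/(1+\delta)\ge1-2\delta$ for all $j$. Hence

$$R\ge4\kappa(1-2\delta)\ge4\kappa-8m\delta=4\kappa-1>4h-2.$$

So $\alpha\beta=1-\epsilon^{2p+2}R$ satisfies the constraint.

Conversely, a feasible point with $\gamma\ge1$ has $R\ge4h-2$. Since $\alpha\beta\le1$, (3.5) yields $x_0\le1/(1-\delta)$. Hence $\gamma_{j-1}\le(1+\delta)/(1-\delta)\le1+3\delta$ for all $j$. By (5.1) and (5.3),

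$$R\le2(1+3\delta)\|u\|_1+\epsilon^2\|u\|_1^2\le4\kappa+12m\delta+4\epsilon^2m^2<4\kappa+2.$$

Therefore $h<\kappa+1$. □

THEOREM 5.3. *It is NP-hard to decide whether (1.2) has a feasible solution of value at least $1$, even if $X$ is a combinatorial $n$-cube, given by $2n$ inequalities, whose shadows all have at most $2n$ vertices. Unless the exponential time hypothesis fails, no algorithm decides this on such cubes in time $2^{o(n)}$ times a polynomial in the input size.*

*Proof.* The data of $[\mathrm Q(G,h)]$ are rational, have polynomial length, and can be computed from (3.1) in polynomial time. Lemmas 5.1 and 5.2 thus give a polynomial reduction from the maximum cut problem.

The standard reduction from 3-SAT to maximum cut through not-all-equal satisfiability produces a multigraph of linear size [20, chapter 9]. By the sparsification lemma [11], the exponential time hypothesis therefore excludes time $2^{o(p+m)}$ for maximum cut. Finally, $n=p+m+1$. □

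In contrast, by the remark in section 2, a product of any two positive affine functions can be minimized over these cubes in polynomial time.

## 6. Bounds in fixed dimension

To obtain bounds in terms of the number of facets, we replace the segments by polygons. Let $q\ge2$, and let $x_j$ and $y_j$ in (3.1) both be variables. In this paragraph and in the next lemma, $(x,y)$ stands for $(x_j,y_j)$ and $(\alpha,\beta,\gamma)$ for the preceding state $s_{j-1}$. We impose the $2q$ inequalities

$$\left|\begin{array}{ll}y\ge8kx-16k^2\alpha+\beta,&k=0,\dots,q-1,\\ y\ge(8k+4)x-16k(k+1)\alpha+\beta-4\gamma,&k=0,\dots,q-2,\\ y\le4(q-1)(x+\gamma)+\beta.\end{array}\right. \tag{6.1}$$

LEMMA 6.1. *If $(\alpha,\beta,\gamma)\in S(t)$, then (6.1) defines a $2q$-gon with vertices*

$$V(k,\sigma)=(4k\alpha+\sigma\gamma,\ \ 16k^2\alpha+8k\sigma\gamma+\beta),\qquad k=0,\dots,q-1,\ \ \sigma=\pm1.$$

*Its points satisfy (3.3). They also satisfy $\alpha y-x^2\ge\alpha\beta-\gamma^2$, with equality exactly at the vertices.*

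*Proof.* Every $V(k,\sigma)$ lies on the parabola $\alpha y-x^2=\alpha\beta-\gamma^2$. Since $0<\gamma<2\alpha$, the abscissae increase strictly in the order

$$V(0,-1),\ V(0,1),\ V(1,-1),\ \dots,\ V(q-1,1).$$

Substitution shows that the three lines of (6.1) are tight at the following pairs, respectively:

* $V(k,-1)$ and $V(k,1)$;
* $V(k,1)$ and $V(k+1,-1)$;
* $V(0,-1)$ and $V(q-1,1)$.

Hence (6.1) describes the inscribed polygon, which meets the parabola only at its vertices. Finally, $|x|\le(4q-3)\cdot5t/4$ and $|y|\le(4q-3)^2\cdot5t/4$ at each vertex, which gives (3.3). □

THEOREM 6.2. *Fix $n\ge3$. Among instances of (1.1) in $\mathbb R^n$ with $c\neq0$ and at most $N$ inequalities, the following hold as $N\to\infty$.*

*(i) The maximum number of isolated optimal solutions is $\Theta(N^{\lfloor(n-1)/2\rfloor})$.*

*(ii) Among instances satisfying the assumptions of [13], the maximum number of cells visited by LOCAL during algorithm GLOBAL is $\Omega(N^{\lfloor(n-1)/2\rfloor})$ and $O(N^{\lfloor n/2\rfloor})$. For odd $n$ these orders coincide.*

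*Both lower bounds are attained by instances of (1.2) in which every shadow of $X$ has at most $2N$ vertices.*

*Proof.* We first prove the upper bounds. The upper bound theorem [16] implies that a polytope of fixed dimension at most $d$ with at most $N$ facets has $O(N^{\lfloor d/2\rfloor})$ faces. Cells correspond to faces of $X$, so the upper bound in (ii) follows.

For (i), let $Z$ be the section of $X$ on which $c^{\mathrm T}x$ equals the optimal value. An optimal solution that is not a vertex of $Z$ is the midpoint of arbitrarily short segments in $Z$. By quasiconcavity, one endpoint of each such segment is feasible, and hence optimal. So every isolated optimal solution is a vertex of $Z$, and $\dim Z\le n-1$.

For the lower bounds, let

$$p=\lfloor n/2\rfloor,\qquad \ell=\lfloor(n-1)/2\rfloor,\qquad q=\lfloor(N-4)/(2\ell)\rfloor\ge2,\qquad \epsilon=1/(44pq).$$

Impose $1/2\le x_0\le2$. If $n$ is odd, impose (6.1) for $j=1,\dots,p$. If $n$ is even, put $y_1=\beta_0$, impose $|x_1|\le\gamma_0$, and impose (6.1) for $j=2,\dots,p$. By Lemmas 3.1 and 6.1, the result $X$ is an $n$-dimensional deformed product satisfying (3.5). It has $\ell$ polygonal factors and at most $2q\ell+4\le N$ facets.

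Next we check that all edges are extensible. An edge of the $i$th factor, if that factor is a polygon, has direction $(1,\mu)$ with $\mu\ge0$. The corresponding direction $v$ in $X$ has

$$s_i(v)=(2\epsilon+\epsilon^2\mu,\ 0,\ \epsilon)\in S(t),\qquad t=\alpha_i(v).$$

For a segment, $s_i(v)$ is as in Lemma 3.2. The inequalities (6.1) are homogeneous, so each later polygonal block of $v$ is a point $V(k,\sigma)$ formed from $s_{j-1}(v)$. A later segment block equals $\pm\gamma_{j-1}(v)$. By Lemmas 3.1 and 6.1, all these states stay in $S(t)$, and (2.2) holds. Lemma 2.2 bounds every shadow by $2N$ vertices, also after a small perturbation.

It remains to verify (A)–(C). By (3.2) and Lemma 6.1, we have $\Delta_j\ge\epsilon^2\Delta_{j-1}$ on $X$, with equality exactly when block $j$ is at a vertex of its factor. For a segment this was shown in Lemma 3.3. Hence $\Delta_p\ge0$, with equality exactly on the $M\ge(2q)^\ell$ edges belonging to the segment for $x_0$.

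On such an edge, the ratios $\rho_j=\alpha_j/\gamma_j=\gamma_j/\beta_j$ satisfy

$$\rho_j=1+\epsilon\,(4k_j+\sigma_j/\rho_{j-1}),\qquad 0<1/\rho_{j-1}<2,$$

where $k_j=0$ for a segment. So $\rho_j$ determines $k_j$, $\sigma_j$ and $\rho_{j-1}$, and different edges have different values of $\rho_p$. The bound $\rho_p<3/2$ and conditions (B) and (C) follow exactly as in Lemma 3.3.

Since $M=\Omega(N^\ell)$, Lemma 3.4 gives the lower bound in (i), and Theorem 4.1 gives the one in (ii). □

For even $n$, the two bounds in (ii) differ by a factor of $N$, and we do not close this gap.
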